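# Weighted Data Selection for Several Targets: Sharp List and Mixture Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many examples must be stored if the evaluation distribution is announced only after they are chosen? We study least squares in $\mathbb R^d$ with the minimum-norm learner, fixing the support first and the training weights afterwards. For a list of $T$ possible targets, with $d,T\ge2$, we determine the worst-case risk ratio at every budget: it is infinite below $Td$ and equals one from $Td$ on. Thus the $2d$ examples that one target requires already serve two. The upper bound is a simultaneous form of Steinitz's theorem. If the target may be any mixture of the $T$ distributions, the threshold jumps to $Td^2/2+O(Td)$. For two distributions it lies between $d(d+1)$ and $d(d+3)$. For $T\ge3$, the budget needed for ratio $1+\varepsilon$ on all mixtures is $\Theta(Td\min\{d,1/\varepsilon\})$.

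## 1 Introduction

A weighted selection consists of a small set of examples and a weight for each of them. The two choices play different roles. Discarding an example is permanent, whereas the weights can be changed whenever the model is retrained.

Liu and Wang (2026) formulate selection with an explicit target, a vector $p$ of evaluation weights that is separate from both the data and the training weights. Their selector knows $p$. We ask what happens if it knows only that $p$ will be one of $T$ given distributions, or a mixture of them. One support must then serve every possible target, with weights chosen separately for each.

The two cases have very different answers. Any two targets can be served without loss by $2d$ examples, which is the cost of a single target. Serving the segment between them can require $d(d+1)$ examples.

**Earlier results and what is added.** Let $\Gamma_d(n)$ be the worst-case risk ratio for one target at budget $n$. Hanneke et al. (2025) introduced this quantity for uniform evaluation weights and proved $\Gamma_d(d)=d+1$ and $\Gamma_d(2d)=1$. Zhang (2026a) proved $\Gamma_d(2d-1)=1+1/d$, so the single-target threshold is exactly $2d$. Liu and Wang (2026) proved $\Gamma_d(n)=3-n/d$ for $3d/2\le n\le 2d-1$, and $\Gamma_5(6)=11/5$.

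The closest result on several problems at once is due to Zhang (2026b). He shows that $T$ response vectors sharing one weight vector have threshold $(T+1)d$. His argument fixes a feature basis and completes it by conic Carathéodory compression, and it gives the upper bound $(T+1)d$ in our model too. We are not aware of earlier work on the thresholds below.

| Possible targets | Budget from earlier work or its methods | This paper |
|---|---|---|
| One | exactly $2d$ | reference point |
| Two | between $2d$ and $3d$ | exactly $2d$; infinite ratio below |
| A list of $T\ge2$ | at most $(T+1)d$ | exactly $Td$; infinite ratio below |
| Mixtures of two | at most $d(d+3)$ | at least $d(d+1)$ |
| Mixtures of $T\ge2$ | at most $Td(d+3)/2$ | at least $T\binom{d-1}2$ |
| Mixtures of $T\ge3$, ratio $1+\varepsilon$ | $O(Td\min\{d,1/\varepsilon\})$ | matching lower bound |

**A sign-pattern viewpoint.** Suppose that no residual of a predictor vanishes. Whether a spanning support can be reweighted to return this predictor then depends only on the signs of the residuals. Several targets therefore give several sign patterns on one vector configuration. Their certificates are cones in a single hyperplane arrangement, and counting facets finds an example that all targets can spare. The lower bounds for exact recovery use the converse picture: an example is indispensable if, along some direction, it is the only one whose loss decreases.

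**Relation to coresets and Steinitz-type theorems.** Carathéodory coresets preserve the normal equations with $O(d^2)$ rows (Maalouf et al., 2019). Spectral sparsification (Batson et al., 2012) gives approximate regression coresets (Boutsidis et al., 2013). Our upper bounds for mixtures apply these two tools to each source. The new content is the lower bounds. A coreset fixes its weights along with its support, whereas our selector may change the weights arbitrarily with the target.

For one sign pattern, the facet count is essentially the diagram proof of the theorem of Steinitz (1916) given by Shephard (1971). Zhang (2026b) also counts facets of a single certificate polytope. The colorful theorems of Bárány and Qi (2025) and Ivanov (2026) choose one vector from each of several sets, which is a different problem.

## 2 Problem and sharp budget laws

A dataset consists of rows $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$. We identify a row with its residual function $\rho_i(w)=x_i^\top w-y_i$, so any affine function on $\mathbb R^d$ is a row. For nonnegative weights $\pi$, put
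$$L_\pi(w)=\sum_i\pi_i\rho_i(w)^2,\qquad L_\pi^\star=\min_wL_\pi(w),$$
and let $\widehat w(\pi)$ be the minimizer of least Euclidean norm. We assume that the rows have no common zero. Otherwise a basis of the features serves every target.

A *target* is a strictly positive probability vector $p$. For nonempty $S\subseteq[N]$, define
$$\gamma(S,p)=\inf\left\{\frac{L_p(\widehat w(q))}{L_p^\star}:\ q\ge0,\ q\ne0,\ \operatorname{supp}q\subseteq S\right\}.$$
The infimum is the convention of the single-target problem. Normalizing $q$ has no effect. Define
$$\Gamma^{\rm list}_{d,T}(n)=\sup\ \min_{|S|\le n}\ \max_{t\in[T]}\gamma(S,p^t),\qquad
\Gamma^{\rm mix}_{d,T}(n)=\sup\ \min_{|S|\le n}\ \sup_{p\in\operatorname{conv}\{p^1,\dots,p^T\}}\gamma(S,p).$$
The outer suprema run over all datasets and all targets $p^1,\dots,p^T$. In the mixture problem we call these the *sources*. Clearly $\Gamma^{\rm list}_{d,T}\le\Gamma^{\rm mix}_{d,T}$, and both equal $\Gamma_d$ when $T=1$. Write
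$$n_{d,T}(\varepsilon)=\min\{n:\Gamma^{\rm mix}_{d,T}(n)\le1+\varepsilon\}.$$

**Theorem 1 (List law).** *For $d,T\ge2$,*
$$\Gamma^{\rm list}_{d,T}(n)=\begin{cases}\infty,&n<Td,\\ 1,&n\ge Td.\end{cases}$$
*The support can be chosen to span the feature space. If no residual vanishes at any of the $T$ full-data solutions, each solution is returned exactly by a reweighting of this support.*

The range of finite ratios above one, which makes the single-target problem difficult, therefore disappears as soon as there is a second target. Dimension one is exceptional, because the two rows with extreme values of $y_i/x_i$ serve all targets.

**Theorem 2 (Quadratic mixture threshold).** *For $d,T\ge2$,*
$$T\binom{d-1}{2}\le n_{d,T}(0)\le\frac{Td(d+3)}2 .$$
*In particular, $|n_{d,T}(0)-Td^2/2|\le3Td/2$. For two sources,*
$$d(d+1)\le n_{d,2}(0)\le d(d+3).$$

**Theorem 3 (Intermediate mixture budgets).** *Let $d,T\ge2$. Then $\Gamma^{\rm mix}_{d,T}(n)$ is finite if and only if $n\ge Td$. With absolute implied constants,*
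$$n_{d,T}(\varepsilon)=\Theta\bigl(Td\min\{d,1/\varepsilon\}\bigr)$$
*for $T\ge3$ and $0<\varepsilon\le1$, and for $T=2$ and $d^{-1/2}\le\varepsilon\le1$.*

### 2.1 Proof architecture

Section 3 proves the simultaneous Steinitz theorem, converts it into training weights, and gives the matching example for Theorem 1. Section 4 builds two sources whose mixture optima pass just outside each of the $d+1$ vertices of a simplex. Each vertex forces $d$ different rows. One further coordinate extends this construction to $T$ sources and proves Theorem 2. Appendix A proves Theorem 3. All three arguments use the following interface.

### 2.2 The training interface

Every fit lies in the span of its selected features. In upper bounds we may therefore restrict to the span of all features and assume that it is $\mathbb R^d$. Rank zero is trivial, and the upper-bound proofs work in every positive dimension. In lower bounds we may append zero coordinates, so a construction in a smaller dimension suffices.

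Let $\mathcal F(S)$ be the set of fits $\widehat w(q)$ for which $\operatorname{supp}q\subseteq S$ and the features in $\operatorname{supp}q$ span $\mathbb R^d$. An infimum over the empty set is $\infty$.

We use the standard *penalty limit*. Let $F$ and $P$ be weighted risks, with $F+P$ strictly convex, and suppose that $v$ minimizes $F$ on $\{P=0\}$. Then the minimizer of $F+KP$ tends to $v$ as $K\to\infty$. Indeed, these minimizers satisfy $F+KP\le F(v)$. Hence they are bounded, and every limit point has $P=0$ and $F\le F(v)$.

For $v,h\in\mathbb R^d$, say that row $i$ *recedes* if
$$x_i^\top h=0\qquad\text{or}\qquad\rho_i(v)\,x_i^\top h>0.$$
We call $x_i^\top h$ the slope of the row. Row $l$ is *forced at $v$* if, for some $h\ne0$, all other rows recede.

**Lemma 4 (Forced rows).** *The set of points at which row $l$ is forced is open. If $L_\pi$ is strictly convex and row $l$ is forced at its minimizer, then $\inf_{\mathcal F(S)}L_\pi>L^\star_\pi$ whenever $l\notin S$.*

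*Proof.* For fixed $h$, the conditions on $v$ are finitely many strict inequalities. This gives openness. Suppose that $l\notin S$ and that $l$ is forced at $v=\widehat w(q)\in\mathcal F(S)$. The normal equations give
$$\sum_iq_i\rho_i(v)\,x_i^\top h=0.$$
Every term is nonnegative, and one is positive because the selected features span. This is a contradiction. So $\mathcal F(S)$ misses a neighborhood of the minimizer of $L_\pi$, and strict convexity completes the proof. ∎

The next lemma removes zero evaluation weights and rank-deficient selections. The translation in its proof is the device used by Zhang (2026a) and Liu and Wang (2026).

**Lemma 5 (Transfer).** *Suppose that the features span $\mathbb R^d$ and the rows have no common zero. Let $\pi^1,\dots,\pi^T$ be nonnegative weight vectors, let $\mathcal T$ be a finite set of nonzero nonnegative combinations of them, and let $\gamma_0\ge1$. Assume that for every $S$ with $|S|\le n$, some $\pi\in\mathcal T$ satisfies*
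$$\inf_{\mathcal F(S)}L_\pi>\gamma_0L_\pi^\star. \tag{1}$$
*Then $\Gamma^{\rm mix}_{d,T}(n)>\gamma_0$. If $\mathcal T=\{\pi^1,\dots,\pi^T\}$, then also $\Gamma^{\rm list}_{d,T}(n)>\gamma_0$.*

*Proof.* Add $\delta>0$ to every entry of every $\pi^t$, keeping the coefficients of the combinations. The left side of (1) does not decrease. Evaluation at an old minimizer shows that the right side increases by $O(\delta)$. The finitely many inequalities therefore persist for small $\delta$. After normalization the $\pi^t$ are targets and the members of $\mathcal T$ are mixtures.

Choose $b$ outside the finitely many proper subspaces spanned by features, and replace $y_i$ by $y_i+\lambda x_i^\top b$. This translates every risk function and every $\mathcal F(S)$ by $\lambda b$, so (1) is unchanged. Every rank-deficient fit lies in one of those proper subspaces. Their distances from the translated optima tend to infinity with $\lambda$, and so do the minimum target risks on them. A large $\lambda$ proves the claim. ∎

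## 3 The geometry behind the list law

### 3.1 A simultaneous Steinitz theorem

A finite family positively spans a space exactly when it spans the space and has a linear dependence with all coefficients positive.

**Theorem 6.** *Let $d\ge1$, $T\ge2$, $x_1,\dots,x_N\in\mathbb R^d$, and $\sigma^1,\dots,\sigma^T\in\{\pm1\}^N$. Suppose that $(\sigma^t_ix_i)_{i\in[N]}$ positively spans $\mathbb R^d$ for every $t$. Then there is a set $S$ with $|S|\le Td$ such that $(\sigma_i^tx_i)_{i\in S}$ positively spans $\mathbb R^d$ for every $t$.*

*Proof.* Let $S$ be inclusion-minimal with the spanning property. Put
$$\mathcal K=\Bigl\{\mu\in\mathbb R^S:\sum_{i\in S}\mu_ix_i=0\Bigr\},\qquad
C_t=\{\mu\in\mathcal K:\sigma_i^t\mu_i\ge0\text{ for all }i\in S\}.$$
The space $\mathcal K$ has dimension $k=|S|-d\ge1$. Each $C_t$ contains a point at which all its inequalities are strict, and it contains no line. It is thus a pointed $k$-dimensional cone and has at least $k$ facets.

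Each $H_i=\{\mu\in\mathcal K:\mu_i=0\}$ is a hyperplane of $\mathcal K$. Group the indices into classes with equal hyperplanes. These classes do not depend on $t$. Every facet of $C_t$ lies in the hyperplane of exactly one class, and distinct facets of $C_t$ give distinct classes.

Suppose that a singleton class $\{l\}$ carries a facet of $C_t$. A relative interior point $\mu$ of this facet has $\mu_l=0$ and $\sigma_i^t\mu_i>0$ for all $i\ne l$. Also $x_l$ lies in the span of the other vectors, since $S$ has a dependence of full support. Hence $S\setminus\{l\}$ positively spans under the signs $\sigma^t$. By minimality, this cannot happen for all $T$ cones.

Let $c_1$ be the number of singleton classes and $c_2$ the number of larger classes. Counting the facets of all the cones, and using $T\le2(T-1)$, gives
$$T(|S|-d)\le(T-1)c_1+Tc_2\le(T-1)(c_1+2c_2)\le(T-1)|S|.$$
Therefore $|S|\le Td$. ∎

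For example, apply the theorem to the edge vectors $e_u-e_v$ of a graph on $m$ vertices. It shows that for any two strongly connected orientations, some spanning subgraph with at most $2m-2$ edges is strongly connected in both.

### 3.2 From sign patterns to actual fits

We prove the upper bound in Theorem 1. Rows with zero feature affect no fit and can be ignored. Put $w^t=\widehat w(p^t)$ and $r_i^t=\rho_i(w^t)$. By the normal equations, $(p_i^tr_i^t)_i$ is a dependence among the features.

Let $I$ be the set of indices that occur in some dependence, let $J$ be its complement, and let $m$ be the rank of the features in $I$. Every feature in $J$ lies outside the span of all the others. Thus $|J|=d-m$, and $r_i^t=0$ on $J$. If $I$ is empty, training on $J$ returns every $w^t$.

Otherwise choose a dependence $\mu^0$ with support exactly $I$. For small $\delta>0$, the dependence $(p_i^tr_i^t+\delta\mu^0_i)_i$ has support $I$. Its sign vector $\sigma^t$ agrees with the sign of $r^t$ wherever $r^t$ is nonzero. Theorem 6, applied in the span of the features in $I$, gives a set $S_0$ with $|S_0|\le Tm$. The support $S=S_0\cup J$ spans $\mathbb R^d$ and has at most $Td$ rows.

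Fix $t$, and let $\mu$ be a dependence with support $S_0$ and signs $\sigma^t$. Put $Z=\{i\in S:r_i^t=0\}$ and
$$F=\sum_{i\in S\setminus Z}\frac{\mu_i}{r_i^t}\,\rho_i^2,\qquad P=\sum_{i\in Z}\rho_i^2 .$$
All weights in $F$ are positive, and
$$\nabla F(w^t)=2\sum_{i\in S\setminus Z}\mu_ix_i=-2\sum_{i\in Z}\mu_ix_i.$$
So $w^t$ minimizes $F$ on $\{P=0\}$. By the penalty limit, the fits of $F+KP$ converge to $w^t$, and $\gamma(S,p^t)=1$. If $Z$ is empty, $F$ returns $w^t$ exactly. ∎

The argument needs only that the $T$ problems share their features. It applies unchanged when each target has its own response vector.

### 3.3 The matching example

Let $d,T\ge2$, and choose pairwise nonparallel unit vectors $v_1,\dots,v_T$. For each $t$, take a generic basis $u_{t,1},\dots,u_{t,d-1}$ of $v_t^\perp$ and put $u_{t,d}=-\sum_{i<d}u_{t,i}$. By genericity, $u_{t,i}^\top v_s\ne0$ for all $i$ and all $s\ne t$. For small $\eta>0$, define $Td$ rows by
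$$x_{t,i}=u_{t,i}+\eta v_t,\qquad y_{t,i}=\eta .$$
The features of group $t$ sum to $d\eta v_t$, so they form a basis. Their residuals vanish at $v_t$. Let $\pi^t$ be the indicator of this group. Then $L_{\pi^t}$ is strictly convex, with minimum zero at $v_t$. Since $v_1\ne v_2$, the rows have no common zero.

We claim that row $(t,l)$ is forced at $v_t$. Choose $g\in v_t^\perp$ with $u_{t,i}^\top g=-1$ for $i\ne l$, and put $h=v_t+\eta g$. The other rows of group $t$ have slope zero. For $s\ne t$,
$$\rho_{s,i}(v_t)\,x_{s,i}^\top h\longrightarrow(u_{s,i}^\top v_t)^2>0\qquad(\eta\to0),$$
so these rows also recede when $\eta$ is small.

A support with fewer than $Td$ rows omits some row $(t,l)$. By Lemma 4, inequality (1) holds for $\pi^t$ and every $\gamma_0$. Lemma 5 now completes the proof of Theorem 1. ∎

## 4 The quadratic threshold for mixtures

For the upper bound in Theorem 2, the pairs $(x_ix_i^\top,y_ix_i)$ lie in a space of dimension $d(d+3)/2$. By the conic Carathéodory theorem, each source $p^t$ has the same normal equations as some $q^t\ge0$ with at most $d(d+3)/2$ nonzero entries. Then $\sum_t\theta_tq^t$ and $\sum_t\theta_tp^t$ have the same normal equations for all mixing weights $\theta$. The union of the $T$ supports therefore serves every mixture exactly.

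We now show that arbitrary target-dependent weights cannot improve the leading term.

### 4.1 First mechanism: a path around a simplex

Fix $m\ge1$ and $R>2$. On $\mathbb R^{m+1}$, with coordinates $w_0,\dots,w_m$, define the *basic forms*
$$w_j\quad(0\le j\le m),\qquad f_{jl}(w)=w_j+R^{|j-l|}w_l\quad(j\ne l).$$
Define two weighted sums of their squares,
$$A=\sum_jR^{2j}\Bigl(w_j^2+\sum_{l>j}f_{jl}^2\Bigr),\qquad
B=\sum_jR^{-2j}\Bigl(w_j^2+\sum_{l<j}f_{jl}^2\Bigr).$$
Let $v^j$ minimize $Q_j=R^{-2j}A+R^{2j}B$ on the hyperplane $\mathbf 1^\top w=1$.

**Lemma 7.** *For sufficiently large $R$, the following holds for all $j\ne l$ and $\beta\in\{1/2,1\}$. At $v^j$, every basic form except $f_{jl}$ recedes along $h=\beta e_j-e_l$.*

*Proof.* Put
$$G(z)=\|z\|^2+\sum_{i<l}(z_i+z_l)^2=m\|z\|^2+(\mathbf 1^\top z)^2 .$$
Then $A(w)=G((R^iw_i)_i)$ and $B(w)=G((R^{-i}w_i)_i)$.

Fix $j$ and use the coordinates $z_i=R^{|i-j|}w_i$. Let $z^+$ keep the entries with $i\ge j$ and let $z^-$ keep those with $i\le j$, the other entries being zero. As $R\to\infty$, the form $Q_j$ converges to the positive definite form $G(z^+)+G(z^-)$, and the functional $\mathbf 1^\top w$ converges to $z_j$. The constrained minimizer depends continuously on the form and the functional.

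The limiting minimizer has $z_j=1$. It satisfies $mz_i+\mathbf 1^\top z^+=0$ for $i>j$, and $mz_i+\mathbf 1^\top z^-=0$ for $i<j$. Thus
$$z_i=-\frac1{2m-j}\quad(i>j),\qquad z_i=-\frac1{m+j}\quad(i<j).$$
These values lie in $[-1/2,0)$. For large $R$ and all $i\ne j$, it follows that
$$v^j_j>0,\qquad v_i^j<0,\qquad f_{ij}(v^j)>f_{ji}(v^j)=z_j+z_i>0 .$$
So a basic form is positive at $v^j$ if it involves $w_j$, and negative otherwise.

Now consider slopes along $h$. A form that involves $w_j$ but not $w_l$ has positive slope. A form that involves $w_l$ but not $w_j$ has negative slope. A form that involves neither has slope zero. Finally, $f_{lj}(h)=\beta R^{|j-l|}-1>0$. All these forms recede. ∎

To prove the two-source bound, take $m=d$ and substitute $w_0=1-w_1-\dots-w_d$. The basic forms become rows on $\mathbb R^d$. Their features span, and they have no common zero. Take $A$ and $B$ as the source risks, and $Q_0,\dots,Q_d$ as the risks in $\mathcal T$.

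The direction $e_j-e_l$ is parallel to the hyperplane. Hence Lemma 7, with $\beta=1$, shows that $f_{jl}$ is forced at the minimizer of $Q_j$. There are $d(d+1)$ such rows. Lemmas 4 and 5, with $\gamma_0=1$, give $n_{d,2}(0)\ge d(d+1)$.

### 4.2 Second mechanism: switching between sources

The general lower bound is trivial for $d=2$, so let $d\ge3$ and $m=d-2$. Fix $R$ as in Lemma 7. Use unconstrained variables $(w,c)\in\mathbb R^{m+1}\times\mathbb R$, and put
$$\nu=\mathbf 1^\top w-1,\qquad\phi_t=c-t\nu\quad(2\le t\le T).$$
Source $1$ has risk $A+\nu^2$. Source $t\ge2$ has risk $B_t+K\phi_t^2$, where $B_t$ is obtained from $B$ by replacing each basic form $f$ with $f+\Lambda\phi_t$. The rows are the affine functions squared in these expressions. Their features span, and the rows $w_0,\dots,w_m,\nu$ have no common zero. We will choose $\Lambda$ first and $K$ second.

For $t\ge2$ and $0\le j\le m$, combine source $1$ and source $t$ with coefficients $R^{-2j}$ and $R^{2j}$. This risk is strictly convex. On $\{\phi_t=0\}$ it equals $Q_j(w)+R^{-2j}\nu^2$. Among vectors with $\mathbf 1^\top w=\alpha$, the best choice is $w=\alpha v^j$, with value
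$$\alpha^2Q_j(v^j)+R^{-2j}(\alpha-1)^2.$$
The minimizer $v^{t,j}$ on $\{\phi_t=0\}$ therefore has $w=\alpha v^j$ for some $0<\alpha<1$. It depends on neither $\Lambda$ nor $K$.

Fix $l\ne j$, and consider the direction $h=(\tfrac12e_j-e_l,\,-t/2)$ at $v^{t,j}$.

- The row $\phi_t$ has value and slope zero. The row $\nu$ has value $\alpha-1<0$ and slope $-1/2$. Both recede.
- By Lemma 7, the remaining rows of sources $1$ and $t$ recede, with one exception. The exception is $f_{jl}$ if $l>j$, and $f_{jl}+\Lambda\phi_t$ if $l<j$.
- For another source $s\ge2$, we have $\phi_s=\phi_t+(t-s)\nu$. Its value times its slope is $(t-s)^2(1-\alpha)/2>0$. So $\phi_s$ recedes, and for large $\Lambda$ every row $f+\Lambda\phi_s$ does too.

Choose one $\Lambda$ that works for all $t,j,l$. The exceptional row is then forced at $v^{t,j}$. By the penalty limit and openness, for large $K$ it is also forced at the true minimizer of the combined risk.

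Each of the $T$ sources contributes $\binom{m+1}2=\binom{d-1}2$ forced rows. Lemmas 4 and 5 complete the proof of Theorem 2. ∎

## 5 Conclusion

When the support must be chosen before the target, a list of $T\ge2$ targets costs exactly $Td$ examples, and no smaller budget has a finite guarantee. The convex hull of the same list has the same finiteness threshold. Serving it without loss, however, costs as much to leading order as preserving the normal equations of every source.

Two quantities are not determined here: the term of order $Td$ in $n_{d,T}(0)$, and the order of $n_{d,2}(\varepsilon)$ for $0<\varepsilon<d^{-1/2}$. Our results do not address the remaining single-target budgets.

**Reproducibility statement.** The proofs use no computation. Beyond textbook facts, their only external input is the sparsification theorem stated in Appendix A.1.

## Appendix A Complete proof of the intermediate-budget law

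Theorem 1 shows that $\Gamma^{\rm mix}_{d,T}(n)=\infty$ for $n<Td$. In particular, $n_{d,T}(\varepsilon)\ge Td$.

### A.1 Upper bounds

We use the following theorem of Batson et al. (2012). *If $a_i\in\mathbb R^D$, $G=\sum_ia_ia_i^\top\succ0$, and $k>D$ is an integer, then there are $s_i\ge0$, at most $k$ of them nonzero, with*
$$\kappa^{-1}G\preceq\sum_is_ia_ia_i^\top\preceq G,\qquad
\kappa=\Bigl(\frac{\sqrt k+\sqrt D}{\sqrt k-\sqrt D}\Bigr)^2.$$

Let $G_\pi$ be the $\pi$-weighted second moment of the vectors $(x_i,y_i)\in\mathbb R^{d+1}$. It is positive definite for every target, because the features span and the rows have no common zero. Apply the theorem to each source with $D=d+1$, obtaining weights $q^t$. For $p=\sum_t\theta_tp^t$, train with $q=\sum_t\theta_tq^t$. Then $\kappa^{-1}G_p\preceq G_q\preceq G_p$.

Choose coordinates in which $G_p=I$. The vectors $(w,-1)$ form a hyperplane $\{u:e^\top u=1\}$. The optimal risk is $\|e\|^{-2}$, and the fit is $G_q^{-1}e/(e^\top G_q^{-1}e)$. Its risk ratio is therefore $\mathbb EX^2/(\mathbb EX)^2$, where $X\in[1,\kappa]$ has the spectral distribution of $G_q^{-1}$ at $e/\|e\|$. As in the Kantorovich inequality,
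$$\mathbb EX^2\le(\kappa+1)\mathbb EX-\kappa\le\frac{(\kappa+1)^2}{4\kappa}(\mathbb EX)^2 .$$
Substituting the value of $\kappa$ gives
$$\Gamma^{\rm mix}_{d,T}(Tk)\le\Bigl(\frac{k+d+1}{k-d-1}\Bigr)^2 .$$
For $k=(d+1)\lceil1+8/\varepsilon\rceil$, this is at most $(1+\varepsilon/4)^2\le1+\varepsilon$. Together with Theorem 2, it proves the upper bound on $n_{d,T}(\varepsilon)$.

For finiteness at budget $Td$, take $k=d+2$. Restrict $q^t$ to $d$ rows whose weighted features $\sqrt{q_i^t}\,x_i$ have the largest absolute determinant, and call the result $\bar q^t$. By Cramer's rule, each of the at most two omitted weighted features is a combination of these with coefficients in $[-1,1]$. Writing $H_\pi=\sum_i\pi_ix_ix_i^\top$, Cauchy–Schwarz gives
$$H_{p^t}\preceq CH_{\bar q^t},\qquad C=(2d+1)\kappa.$$
Also $L_{\bar q^t}\le L_{p^t}$. With $w^t=\widehat w(p^t)$, every $w$ therefore satisfies
$$L_{p^t}(w)\le L^\star_{p^t}+2C\bigl(L_{\bar q^t}(w)+L_{\bar q^t}(w^t)\bigr)
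\le(2C+1)\bigl(L^\star_{p^t}+L_{\bar q^t}(w)\bigr).$$
Average over $\theta$ and take $w=\widehat w(\bar q)$, where $\bar q=\sum_t\theta_t\bar q^t$. Both $\sum_t\theta_tL^\star_{p^t}$ and $L^\star_{\bar q}$ are at most $L_p^\star$. Hence $\Gamma^{\rm mix}_{d,T}(Td)\le4C+2$.

### A.2 The lower bound for at least three sources

Put $M=\min\{d,1/\varepsilon\}$. If $M<4$, the bound $Td$ suffices. Otherwise let $k=\lfloor M/2\rfloor\ge2$ and $b=d-k-1\ge d/4$.

Use variables $c\in\mathbb R^k$ with $\mathbf 1^\top c=1$, $u\in\mathbb R^2$, and $w\in\mathbb R^b$. Eliminating one entry of $c$ leaves $d$ coordinates. Choose distinct unit vectors $u_3,\dots,u_T\in\mathbb R^2$. Put $\psi_t(u)=\Lambda(1-u_t^\top u)$, with $\Lambda$ so large that $\psi_t(u_s)\ge1$ for $s\ne t$. The source risks are
$$L_1=\sum_iR^ic_i^2,\qquad L_2=\sum_iR^{-i}c_i^2,$$
$$L_t=R\|u-u_t\|^2+\sum_{i\le k}\sum_{a\le b}\bigl(w_a-c_i+\psi_t(u)\bigr)^2\qquad(t\ge3).$$
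Index the rows of the double sum by $(t,i,a)$. The features span, and the rows $c_i$ have no common zero.

For $t\ge3$ and $j\le k$, consider
$$L_{t,j}=L_t+R^{-j-1/2}L_1+R^{j-1/2}L_2 .$$
The row $c_j$ has weight $2R^{-1/2}$, while each other row $c_i$ has weight at least $R^{1/2}$. Evaluation at $c=e_j$, $u=u_t$, and $w_a=1/k$ gives
$$L^\star_{t,j}\le b(1-1/k)+2R^{-1/2}.$$

Let $|S|\le(T-2)kb/2$. For some pair $(t,j)$, at least $b/2$ of the rows $(t,j,a)$ are missing from $S$. Let $R\to\infty$, and consider any fits in $\mathcal F(S)$ on which $L_{t,j}$ stays bounded. They satisfy $c\to e_j$ and $u\to u_t$. For every $a$, the $k$ rows $(t,i,a)$ then contribute at least $1-1/k-o(1)$.

The normal equation for $w_a$ makes it a weighted average of the values $c_i-\psi_s(u)$ over selected rows $(s,i,a)$. At least one such row has positive weight, because the fit has full rank. If $(t,j,a)$ is missing, all these values are at most $o(1)$. In that case $w_a\le o(1)$, and the missing row alone contributes at least $1-o(1)$. Thus
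$$\liminf_{R\to\infty}\frac{\inf_{\mathcal F(S)}L_{t,j}}{L^\star_{t,j}}\ge1+\frac1{2(k-1)}>1+\varepsilon .$$
There are finitely many supports, so Lemma 5 applies for one large $R$. It gives
$$n_{d,T}(\varepsilon)>(T-2)kb/2\ge TdM/96 .$$

### A.3 The lower bound for two sources

Let $d^{-1/2}\le\varepsilon\le1/224$. For larger $\varepsilon$, the bound $2d$ suffices. By Bertrand's postulate there is a prime $k$ with $1/(32\varepsilon)\le k\le1/(16\varepsilon)$. Then $7\le k\le\sqrt d/16$.

Take $\lfloor d/(2k^2)\rfloor$ disjoint copies of the incidence graph of points and nonvertical lines in $\mathbb F_k^2$. This is a $k$-regular bipartite graph with $m$ vertices on each side, where $d/4\le m\le d/2$. Any two vertices have at most one common neighbor. Index the two sides by $i\in[m]$ and $a\in[m]$.

Use variables $c,w\in\mathbb R^m$ with $\mathbf 1^\top c=1$, and source risks
$$L_1=\sum_{i\sim a}(w_a-R^ic_i)^2+k\sum_iR^{2i}c_i^2,\qquad L_2=\sum_iR^{-2i}c_i^2 .$$
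The features span the $(2m-1)$-dimensional parameter space, and the rows have no common zero. For $j\in[m]$, put $L^{(j)}=R^{-2j}L_1+R^{2j-1}L_2$. In terms of $z_a=R^{-j}w_a$ and $\zeta_i=R^{i-j}c_i$,
$$L^{(j)}=\sum_{i\sim a}(z_a-\zeta_i)^2+k\|\zeta\|^2+\sum_iR^{2(j-i)-1}c_i^2 .$$
Take $c=e_j$, with $z_a=1/k$ for $a\sim j$ and $z_a=0$ otherwise. This shows that $\min L^{(j)}\le2k-1+1/R$.

Let $|S|\le km/2$. Some $j$ has at least half of its $k$ edge rows missing from $S$. Let $R\to\infty$ along fits in $\mathcal F(S)$ with bounded $L^{(j)}$. The last sum forces $c_i\to0$ for $i<j$, and the term $k\|\zeta\|^2$ forces $c_i\to0$ for $i>j$. So $\zeta_j=c_j\to1$.

Each $i\ne j$ shares at most one neighbor with $j$. Therefore $L^{(j)}\ge k\zeta_j^2+\sum_{a\sim j}g_a$, where
$$g_a=(z_a-\zeta_j)^2+\sum_{i\sim a,\ i\ne j}\bigl[(z_a-\zeta_i)^2+k\zeta_i^2\bigr].$$
Each bracket is at least $\frac k{k+1}z_a^2$. Hence
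$$g_a\ge(z_a-\zeta_j)^2+(k-2)z_a^2\ge\Bigl(1-\frac1{k-1}\Bigr)\zeta_j^2 .$$

Suppose that the row of edge $(j,a)$ is missing. The normal equation for $w_a$ gives $z_a\le\zeta_i$ for some $i\sim a$ with $i\ne j$. If $z_a\le0$, then $g_a\ge\zeta_j^2$. Otherwise the bracket of this $i$ is at least $kz_a^2$, so the brackets sum to at least $(2k-3)z_a^2$. In both cases,
$$g_a\ge\Bigl(1-\frac1{2k-2}\Bigr)\zeta_j^2 .$$

Summing over $a\sim j$ and using $k\ge7$ gives
$$\liminf_{R\to\infty}\ \inf_{\mathcal F(S)}L^{(j)}\ge2k-\frac{3k}{4(k-1)}\ge2k-\frac78 .$$
The limiting ratio is at least $1+1/(8(2k-1))>1+\varepsilon$. Lemma 5 gives
$$n_{d,2}(\varepsilon)>km/2\ge\frac d{256\,\varepsilon}.$$
This completes the proof of Theorem 3. ∎
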